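\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dhaus}{\mathbf d_{\mathtt{haus}}}
\DeclareMathOperator{\dist}{dist}

\title{The price of fitting a manifold to noisy data\\ beyond accuracy $d\sigma^2/\tau$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
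Let $\MM\subset\R^n$ be a compact $C^2$ submanifold of dimension $d$ and reach at least $\tau$, observed through random points with Gaussian noise of covariance $\sigma^2I$. For small noise, Fefferman, Ivanov, Lassas and Narayanan recover $\MM$ to within Hausdorff distance $Cd\sigma^2/\tau$, where $C$ is universal. We determine the cost of the finer accuracy $\Delta=d\sigma^2/(K\tau)$. Let $N_0$ be the sample size that puts $\sigma^2/\Delta^2$ points in each disc of radius $\sqrt{\tau\Delta}$. Suppose that $K\ge2$ is fixed, $d$ is large, and $\sigma/\tau$ is below a negative power of $d$ that depends on $K$. We prove that the optimal number of samples is
$$N_0\exp\big(d\,(K/4+O(\ln K))\big),$$
where the upper bound carries an extra factor $n$, a logarithm, and an additive term independent of $\Delta$. For every $d$ and all $1\le K\le c\tau^2/(d\sigma^2)$ we prove corresponding bounds with exponents $(cK-C)d$ and $CKd$, the latter with an output of reach at least $\tau$. Throughout, the normalized volume bound $W$ is at least $C^d$, and $\sigma/\tau$ is at most a small multiple of $(\ln W)^{-1/2}$. The sharp lower bound comes from a pair of hypersurfaces in which one bump is hidden by tiny displacements of many thin ripples around it.
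\end{abstract}

\tableofcontents

\section{Introduction}

Manifold learning rests on the hope that the difficulty of a statistical problem is governed by the intrinsic dimension $d$ of the data, and hardly at all by the number $n$ of recorded coordinates. The intrinsic dimension need not be small, however. Most guarantees in the subject contain constants that depend on $d$ in an unspecified way, and so they say little about a manifold of dimension fifty.

The work of Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} is an exception, since its constants are universal. From samples of a manifold of reach $\tau$, perturbed by small Gaussian noise of variance $\sigma^2$ in each coordinate, it constructs a manifold at Hausdorff distance $Cd\sigma^2/\tau$ from the true one. This is the amount by which a sphere of radius $\tau$ bends over the length $\sigma\sqrt d$ of a typical tangential noise vector, so it is the natural limit of local averaging. But averaging can be corrected for bias, and Gaussian noise can be deconvolved. This leads to the question studied here. How many samples does the best possible method need in order to improve on $d\sigma^2/\tau$ by a factor $K$?

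We show that, in high dimension and for small noise, the sample size has to be multiplied by $e^{Kd/4}$, up to a factor $K^{O(d)}$.

\subsection{A note on constants}
We fix once and for all a number $A\ge2$, which controls the sampling density. The letters $c,C,c_1,C_0$ stand for positive numbers depending at most on $A$. The letters $c_K,C_K$ may depend on $K$ as well. Unnumbered constants can change from line to line. We write $\omega_d$ for the volume of the unit ball of $\R^d$, and use the bounds
\begin{equation}\label{eq:omega}
d^{-d/2}\le\omega_d\le(2\pi e/d)^{d/2}.
\end{equation}

\subsection{Model}
Let $1\le d<n$. Let $\G$ be the family of nonempty compact $d$-dimensional $C^2$ submanifolds of $\R^n$ without boundary, with volume at most $V$ and reach at least $\tau$. The last condition means that each point at distance less than $\tau$ from the manifold has a unique nearest point on it. Let $\MM\in\G$, and let $\mu$ be a probability measure on $\MM$ whose density $p_\mu$ satisfies
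\begin{equation}\label{eq:density}
A^{-1}\le Vp_\mu\le A,\qquad |\ln p_\mu(x)-\ln p_\mu(x')|\le A|x-x'|/\tau .
\end{equation}
We observe
$$y_i=x_i+\zeta_i,\qquad i=1,\dots,N,$$
where the $x_i\sim\mu$ and $\zeta_i\sim N(0,\sigma^2I_n)$ are all independent. This is the model of \cite{FILN}.

An estimator is a measurable map from the observations to the nonempty compact subsets of $\R^n$. It may depend on all the numerical parameters.

\begin{definition}
The sample complexity $N^*(\Delta)$ is the least $N$ for which some estimator $\MM_o$ satisfies $\p[\dhaus(\MM_o,\MM)\le\Delta]\ge2/3$ for all $\MM$ and $\mu$ as above. Here $\dhaus$ is the Hausdorff distance.
\end{definition}

We assume throughout that the normalized volume satisfies
$$W:=\frac{V}{\omega_d\tau^d}\ge C_0^d,$$
where $C_0\ge e$ is a sufficiently large constant. This leaves room for a manifold with a flat face. For $K\ge1$ put
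\begin{equation}\label{eq:param}
\Delta=\frac{d\sigma^2}{K\tau},\qquad
N_0=W\Big(\frac\tau\Delta\Big)^{d/2}\frac{\sigma^2}{\Delta^2},\qquad
\ell=n\ln\frac{W\tau}{\Delta},\qquad
N_1=\frac{n\sigma^2}{\tau^2}\,W^2 .
\end{equation}
These quantities have simple meanings. A manifold is flat to within $\Delta$ on discs of radius $\sqrt{\tau\Delta}$, and $N_0$ samples put $\sigma^2/\Delta^2$ points in each such disc, enough to average out one coordinate of the noise. The factor $\ell$ pays for all $n$ coordinates and for a union bound over the discs. The term $N_1$ does not depend on $\Delta$, and pays for a first rough localization of $\MM$.

Our main result identifies the remaining factor.

\begin{theorem}\label{thm:sharp}
For each $K\ge2$ there is $C_K$ with the following property. If
$$d\ge C_K\qquad\text{and}\qquad \sigma\le\tau\min\big(d^{-C_K},\,(C_K\ln W)^{-1/2}\big),$$
then
$$K^{-Cd}\,e^{Kd/4}\,N_0\ \le\ N^*(\Delta)\ \le\ K^{Cd}\,e^{Kd/4}\,\ell N_0+C^dN_1 .$$
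The constant $C$ does not depend on $K$.
\end{theorem}

If we give up the number $1/4$, we can treat every dimension, larger noise, and a much wider range of $K$.

\begin{theorem}\label{thm:all}
Let $d\ge1$, $\sigma\le c\tau(\ln W)^{-1/2}$ and $1\le K\le c\tau^2/(d\sigma^2)$. Then
$$e^{(cK-C)d}\,N_0\ \le\ N^*(\Delta)\ \le\ e^{CKd}\,\ell N_0+C^dN_1 .$$
The upper bound is attained by an estimator with values in $\G$. In particular its output has reach at least $\tau$.
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{thm:sharp}, suppose also that $\ell\le e^d$ and $W\le(\tau^2/(d\sigma^2))^{d/2}$. Then $\ell$ and $N_1$ are absorbed by the other terms, and the two theorems give
$$\frac1d\,\ln\frac{N^*\big(d\sigma^2/(K\tau)\big)}{N^*\big(d\sigma^2/\tau\big)}=\frac K4+O(\ln K).$$
\end{remark}

\begin{remark}
Theorem~\ref{thm:all} shows that the factor $d$ in the accuracy of \cite{FILN} cannot be dropped cheaply. If $\sigma\le c\tau/d$, we may take $K=d$. For large $d$, the accuracy $\sigma^2/\tau$ then requires at least $e^{cd^2}N_0$ samples.
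\end{remark}

\begin{remark}
Both lower bounds hold already for the problem of choosing between two known hypersurfaces in $\R^{d+1}$, each diffeomorphic to a sphere. The upper bounds concern the number of samples only, and we make no claim about running time. The output in Theorem~\ref{thm:sharp} is a finite set.
\end{remark}

\subsection{A survey of related work}
Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW} studied Gaussian noise of fixed size, in fixed dimensions and for possibly noncompact manifolds. Using a pair of oscillating graphs, they showed that the risk is at least $c/\ln N$. They obtained an upper bound close to $(\ln N)^{-1/2}$ by deconvolution. The problem is related to regression with errors in variables, whose rates were found by Fan and Truong \cite{FT}. Fefferman, Ivanov, Lassas and Narayanan \cite{FILN2} allow arbitrarily large noise for $C^{2,1}$ manifolds satisfying a convexity condition, with a sample size exponential in $\Delta^{-2}$.

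For small noise, Yao, Su, Li and Yau \cite{YSLY} reach accuracy $\sigma^2\ln(1/\sigma)$ with $O(\sigma^{-d-3})$ samples. Li and Yao \cite{LY} identify the leading bias of a local average as a multiple of the mean curvature. Qiao and Yao \cite{QY} reach accuracy $O(\sigma^2)$ with $O(\sigma^{-d-2}\ln(1/\sigma))$ samples, and prove that this accuracy is minimax at that sample size. These three papers keep the dimensions fixed, so they do not distinguish $\sigma^2/\tau$ from $d\sigma^2/\tau$. We are not aware of earlier bounds that determine even the power of $d$ in the exponent $Kd=d^2\sigma^2/(\tau\Delta)$.

\medskip\noindent{\bf Comparison with \cite{FILN}.}
That paper treats $\Delta\ge Cd\sigma^2/\tau$. At this accuracy it uses $d^{d/2}(n+\tau^2/\sigma^2)N_0$ samples, up to logarithms and factors $C^{\pm d}$, and its output has reach at least $c\tau/d^6$. It gives a heuristic lower bound of order $\sigma^{-d-2}$, and predicts that finer accuracy is much more expensive. Our theorems quantify this prediction. The case $K=1$ of Theorem~\ref{thm:all} also removes the factor $d^{d/2}$ and the loss of reach, but it does so by an exhaustive search, whereas the construction of \cite{FILN} is explicit.

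\medskip\noindent{\bf A heuristic for the constant.}
A bump of height $\Delta$ and curvature at most $1/\tau$ has radius at least $R=2\sqrt{\tau\Delta}$. To detect it, one needs a test function whose mass lies within radius $R$. In $\R^d$, with $d$ large, such a function must contain frequencies of size $d/R$. The noise damps their energy by
$$\exp(-\sigma^2d^2/R^2)=e^{-Kd/4}.$$
This reasoning treats the law of the data as a linear function of the height $f$ of the manifold, which it is not. The law depends on all powers $f^j$, and the $j$th power is suppressed only by $(\Delta/\sigma)^j$. When $\sigma/\tau$ is a negative power of $d$, about $d/\ln d$ powers are visible at the level $e^{-Kd/4}$. Hiding all of them at once, without losing the constant, is the main step of this paper.

\medskip\noindent{\bf Sources of the methods.}
Moment matching is a standard route to lower bounds for Gaussian mixtures. Hardt and Price \cite{HP} use the Borsuk--Ulam theorem for this purpose, and Regev and Vijayaraghavan \cite{RV} count centers against moments in high dimension. Section~\ref{sec:slide} adapts these two ideas. Lemma~\ref{lem:incomplete} is a variant of Lorentz's theorem on incomplete polynomials \cite{Lorentz}, with the majorant from Kapteyn's inequality \cite[\S8.7]{Watson}. Moving nodes to make a quadrature exact is familiar from spherical designs \cite{BRV}. In the upper bounds we use the resilience method of Steinhardt, Charikar and Valiant \cite{SCV}, deconvolution kernels as in \cite{FT}, positive band-limited kernels in the spirit of Yudin \cite{Yudin}, and Richardson extrapolation. For an earlier use of several scales to cancel curvature bias, see the discussion in \cite[\S1.3]{QY}.

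\subsection{Overview of the sections}
\begin{enumerate}
\item Section~\ref{sec:prelim} collects facts about reach, with constants independent of the dimension. It also reduces the lower bounds to the construction of two functions on $\R^d$.
\item In Section~\ref{sec:slide} we slide identical bumps along a flat face until many moments agree. This gives the lower bound of Theorem~\ref{thm:all}.
\item In Section~\ref{sec:hide} we hide a single bump of optimal shape. This gives the lower bound of Theorem~\ref{thm:sharp}.
\item In Section~\ref{sec:coarse} we locate $\MM$ to within a small multiple of $\tau$.
\item In Section~\ref{sec:bary} we estimate barycenters of small pieces of $\MM$ by deconvolving in $d$ directions only.
\item In Section~\ref{sec:output} we assemble the barycenters and prove both upper bounds.
\end{enumerate}

\section{Geometric preliminaries}\label{sec:prelim}

From now on we rescale so that $\tau=1$. For a subspace $E$, let $\Pi_E$ be the orthogonal projection onto $E$, and $\Pi_E^\perp=I-\Pi_E$. For $x\in\MM$ we write $\Pi_x$ for the projection onto the linear tangent space $T_x\MM$. A subset is an $r$-net of a set if every point of the set is within distance $r$ of it.

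By Federer's criterion \cite[Theorem 4.18]{Federer}, a compact $C^2$ submanifold $\MM$ has reach at least $1$ if and only if
\begin{equation}\label{eq:federer}
|\Pi_x^\perp(x'-x)|\le\tfrac12|x'-x|^2\qquad(x,x'\in\MM).
\end{equation}
In this case the largest principal angle $\theta$ between $T_x\MM$ and $T_{x'}\MM$ satisfies $\sin(\theta/2)\le|x-x'|/2$, see \cite{BLW}. Hence
\begin{equation}\label{eq:tangent}
\|\Pi_x-\Pi_{x'}\|\le|x-x'| .
\end{equation}
Put $\delta_0=10^{-4}$. The next three lemmas are of a familiar kind. Since we need universal constants, we prove them in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:graph}
Let $\MM\in\G$, $x_0\in\MM$ and $U=\{x\in\MM:|x-x_0|<1/4\}$. Let $E$ be a $d$-dimensional subspace with $\|\Pi_E-\Pi_{x_0}\|\le1/8$. Then $|\Pi_E(x-x')|\ge|x-x'|/2$ for $x,x'\in U$. Moreover $\Pi_E$ is a $C^2$ diffeomorphism of $U$ onto an open subset of $E$ containing the open ball of radius $1/8$ about $\Pi_Ex_0$.

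Consequently, for $r\le1/4$, the set $\MM\cap B(x_0,r)$ has volume at least $\omega_d(r/2)^d$, and $\MM$ has an $r$-net with at most $W(4/r)^d$ points.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $\MM,\MM'\in\G$ and $\dhaus(\MM,\MM')\le\delta\le\delta_0$. For $z\in\MM'$, let $E=T_z\MM'$, let $x_0$ be the point of $\MM$ nearest to $z$, and let $U$ be as above. Then $\|\Pi_E-\Pi_{x_0}\|\le12\sqrt\delta$. There is a unique $x_z\in U$ with $\Pi_E(x_z-z)=0$, and $|x_z-x_0|\le2\delta$. If $z$ runs over an $r$-net of $\MM'$, where $r\le\delta_0$, then $x_z$ runs over a $4r$-net of $\MM$.
\end{lemma}

\begin{lemma}\label{lem:second}
Let $\MM,\MM'\in\G$.
\begin{enumerate}
\item[(a)] If $\nu$ is a probability measure on $\MM$ and $\int|x-x_1|^2d\nu\le s\le1$ for some $x_1\in\MM$, then the barycenter of $\nu$ is within $s$ of $\MM$.
\item[(b)] Let $r\le1/4$. Suppose that every point of a finite set $Y$ is within $r^2$ of both $\MM$ and $\MM'$, and that every point of $\MM\cup\MM'$ is within $r$ of $Y$. Then $\dhaus(\MM,\MM')\le12r^2$.
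\end{enumerate}
\end{lemma}

We write $\gamma_m$ for the density of $N(0,\sigma^2I_m)$. If $\zeta$ has density $\gamma_d$, Markov's inequality for $e^{|\zeta|^2/(4\sigma^2)}$ gives
\begin{equation}\label{eq:tail}
\p[|\zeta|>r]\le2^{d/2}e^{-r^2/(4\sigma^2)} .
\end{equation}

\subsection{Perturbing a flat face}
Fix a smooth closed convex plane curve, symmetric in both axes, whose top and bottom are horizontal segments. Dilate it so that its reach and the half-length of these segments are at least $10$. Rotating it about the vertical axis gives a smooth convex hypersurface in $\R^{d+1}$. This hypersurface has reach at least $10$, because nearest points can be found in a plane through the axis. It lies in a ball of fixed radius, so by convexity its volume is at most $\omega_dC_0^d/2\le V/2$ if $C_0$ is large.

Dilate and translate it to obtain a hypersurface $\MM_0$ of volume exactly $V/2$ that meets $B(0,10)$ in the flat disc $B(0,10)\cap(\R^d\times\{0\})$.

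\begin{definition}
A $C^2$ function $f:\R^d\to\R$ is admissible if it vanishes outside the unit ball and $\|\nabla^2f\|\le1$ everywhere, in the operator norm. Let $\MM_f$ be obtained from $\MM_0$ by moving each point $(x,0)$ of the flat disc to $(x,f(x))$. Let $\mu_f$ be the image under this map of the uniform probability measure on $\MM_0$.
\end{definition}

\begin{lemma}\label{lem:lecam}
Let $f_+,f_-$ be admissible, and suppose that $\dhaus(\MM_{f_+},\MM_{f_-})>2\Delta$. Put $p_\pm=\mu_{f_\pm}*\gamma_{d+1}$ and $\chi^2=\int(p_+-p_-)^2/p_-$. Then $N^*(\Delta)\ge c/\chi^2$.
\end{lemma}

\begin{proof}
An admissible $f$ satisfies $|\nabla f|\le1$ and $|f|\le1/2$. So $\MM_f$ has volume at most $V$. The density of $\mu_f$ is $(2/V)(1+|\nabla f|^2)^{-1/2}$ on the graph and $2/V$ elsewhere, and it satisfies (\ref{eq:density}).

Inequality (\ref{eq:federer}) is trivial for points at distance at least $2$. Two closer points either both lie on the graph of $f$, where (\ref{eq:federer}) follows from Taylor's formula, or both lie on the unchanged part of $\MM_0$. Thus $\MM_f\in\G$.

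The last $n-d-1$ coordinates of the data are independent noise and can be ignored. A successful estimator distinguishes the two hypotheses, so the laws of the sample are at total variation distance at least $1/3$. By the Cauchy--Schwarz inequality this distance is at most $\frac12\sqrt{(1+\chi^2)^N-1}$. Hence $N\chi^2\ge\ln(13/9)$.
\end{proof}

In any dimension we use the bump
$$\beta_r(x)=\frac{r^2}6\Big(1-\frac{|x|^2}{r^2}\Big)_+^3 .$$
With $v=|x|^2/r^2\le1$, the eigenvalues of its Hessian are among $-(1-v)^2$ and $(1-v)(5v-1)$. So $\beta_r$ is $C^2$ and $\|\nabla^2\beta_r\|\le1$.

\section{Sliding bumps to match moments}\label{sec:slide}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Let $c_1$ be a small constant, and put
$$R=4\sqrt\Delta,\quad s=\lceil c_1K\rceil,\quad t=sd,\quad m=\binom{t+d}{d},\quad \rho=27sR,\quad u=\frac{\rho^2}{\sigma^2}=\frac{108^2s^2d}{K}.$$
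Since $c_1K\le s^2\le2(c_1^2K^2+1)$, we can fix $c_1$ so that
\begin{equation}\label{eq:u}
u\ge c\qquad\text{and}\qquad4eu\le t/2+Cd .
\end{equation}
Also $\rho^2\le CKd\sigma^2\le1$ by the hypothesis on $K$.

Consider a maximal $4R$-separated subset of the ball of radius $24sR$ in $\R^d$ that contains the center $0$. Comparing volumes, it has at least $(6s)^d$ points. On the other hand $m\le(e(s+1))^d<(6s)^d$. So we can pick $m$ nonzero points $z_1,\dots,z_m$ from it. For $a\in[-1,1]^m$ put
$$f_a(x)=\sum_{i=1}^m\beta_R(x-z_i-a_iRe_1).$$
The $i$th bump stays in the ball of radius $2R$ about $z_i$. Thus $f_a$ is admissible and vanishes on $B(0,R)$. The map
$$a\mapsto\Big(\sum_i(z_i+a_iRe_1)^\alpha-\sum_i(z_i-a_iRe_1)^\alpha\Big)_{1\le|\alpha|\le t}\in\R^{m-1},$$
where $\alpha$ runs over multi-indices, is continuous and odd. By the Borsuk--Ulam theorem it vanishes at a point $a$ of the boundary of the cube. Put $f_\pm=f_{\pm a}$.

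For some $i$ we have $|a_i|=1$. Then $f_-$ vanishes on the whole support of the $i$th bump of $f_+$. The top of this bump is therefore at distance $R^2/6>2\Delta$ from $\MM_{f_-}$.

Let $\lambda=\mu_{f_+}-\mu_{f_-}$. Since all the bumps are translates of one another,
$$\lambda=(\mu_{\beta_R}-\mu_0)*\sum_i\big(\delta_{z_i+a_iRe_1}-\delta_{z_i-a_iRe_1}\big).$$
So the moment tensors $M_j=\int x^{\otimes j}d\lambda(x)$ on $\R^{d+1}$ vanish for $j\le t$. Each of the $2m$ bumps moves mass $2\omega_dR^d/V$ by at most $R^2/6$, inside $B(0,\rho)$. Hence, in the Euclidean norm on tensors,
$$\|M_j\|\le Cm\,\frac{\omega_dR^d}{V}\,\Delta\,j\rho^{j-1}.$$
Keeping only the flat disc of radius $R$, and using its symmetry, we get
$$p_-\ge\frac{2\omega_dR^d}{V}\,e^{-R^2/(2\sigma^2)}\gamma_{d+1}\ge\frac{2\omega_dR^d}{V}\,e^{-8d}\gamma_{d+1}.$$
Finally, Gaussian integration gives
$$\int\frac{(\lambda*\gamma_{d+1})^2}{\gamma_{d+1}}=\iint e^{\langle x,x'\rangle/\sigma^2}d\lambda(x)\,d\lambda(x')=\sum_{j>t}\frac{\|M_j\|^2}{j!\,\sigma^{2j}} .$$
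For $j>t$ we have $j^2\le e^{-t}(4e)^j$. Together with (\ref{eq:u}), these estimates give
$$\chi^2\le C^dm^2\,\frac{\omega_dR^d}{V}\,\frac{\Delta^2}{\rho^2}\sum_{j>t}\frac{j^2u^j}{j!}
\le\frac{C^d(6s)^{2d}e^{-t+4eu}}{N_0}\le\frac{C^de^{-sd/4}}{N_0}.$$
Lemma~\ref{lem:lecam} completes the proof.
\end{proof}

\section{Hiding a bump of optimal shape}\label{sec:hide}

The preceding argument needs as many full-size bumps as there are moments, and so it loses a constant factor in $R$. We now use only one bump of full size. In this section $K\ge2$ is fixed, $d\ge C_K$, and
$$\eps=\frac1{100K},\qquad t=\lceil\eps^{-3}\rceil d,\qquad D=t+d,\qquad L=(1+\eps)\frac D{d-1}.$$
For large $d$ we have $D\le d^2$ and
\begin{equation}\label{eq:L}
\eps^{-3}\le L\le(1+2\eps)\,t/d\le K^C .
\end{equation}

\begin{proposition}\label{prop:hide}
Let $J=\lfloor c_Kd/\ln d\rfloor$, where $c_K$ is sufficiently small. There are radial $C^2$ functions $F_+,F_-$ on $\R^d$, supported in $B(0,L)$, such that
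$$\|\nabla^2F_\pm\|\le1,\qquad|F_\pm|\le\tfrac12,\qquad F_+(0)=-F_-(0)>\tfrac14(1-\eps),$$
and such that, for $1\le j\le J$, the function $F_+^j-F_-^j$ is orthogonal to all polynomials of degree at most $t$.
\end{proposition}

The proof needs two lemmas on polynomials of one variable.

\subsection{Two lemmas on polynomials}
The first lemma says that the polar factor $r^{d-1}$ makes the unit ball exponentially hard to see. It is the source of the sharp constant.

\begin{lemma}\label{lem:incomplete}
If a polynomial $P(r)$ has degree at most $D$ and is divisible by $r^{d-1}$, then
$$\sup_{[0,1]}|P|\le e^{-c_Kd}\sup_{[-L,L]}|P| .$$
\end{lemma}
We prove this in Appendix~\ref{app:proofs}.

Let $I=[1,L]$, and for a polynomial $Q$ put $[Q]=\sup_I|Q'|$. If $\deg Q\le D$, Markov's inequality for polynomials gives $\sup_I|Q'|\le D^2\sup_I|Q|$, since $I$ has length at least $2$. Summing the Taylor series, we obtain
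\begin{equation}\label{eq:markov}
\sup_I|Q(\cdot+v)-Q|\le2D^2|v|\sup_I|Q|\qquad(|v|\le D^{-2}).
\end{equation}
Put $\eta=D^{-4}$, and consider the nodes
$$z_m=1+4\eta m,\qquad 1\le m\le(L-1)/(4\eta)-1 .$$
The \emph{type} of $m$ is the number $i(m)\in\{1,\dots,J\}$ congruent to $m$ modulo $J$. The second lemma says that moving the nodes of one type produces any functional of polynomially small norm.

\begin{lemma}\label{lem:move}
Fix a type $i$. Let $\lambda$ be a linear functional on the polynomials of degree at most $D$, with $|\lambda(Q)|\le\frac\eta4[Q]$. Then there are $s_m\in[-\eta,\eta]$ such that, for all these $Q$,
$$\sum_{m:\,i(m)=i}\big(Q(z_m+s_m)-Q(z_m)\big)=\lambda(Q).$$
\end{lemma}

\begin{proof}
Denote the left side by $\Phi(s)(Q)$, and its linearization $\sum s_mQ'(z_m)$ by $\Phi_0(s)(Q)$. We measure functionals in the norm dual to $[\,\cdot\,]$.

The nodes of type $i$ form a $4\eta(J+2)$-net of $I$, and $J\le D$. So (\ref{eq:markov}), applied to $Q'$, gives $[Q]\le2\max_{i(m)=i}|Q'(z_m)|$. By the Hahn--Banach theorem, every functional $\lambda'$ that vanishes on constants equals $\Phi_0(s)$ for some $s$ with $\|s\|_1\le2\|\lambda'\|$. Again by (\ref{eq:markov}), if $\|s\|_1,\|s'\|_1\le\eta$, then
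$$\|\Phi(s)-\Phi(s')-\Phi_0(s-s')\|\le2D^2\eta\|s-s'\|_1\le\tfrac14\|s-s'\|_1 .$$
Start from $s^{(0)}=0$, and solve $\Phi_0(s^{(k+1)}-s^{(k)})=\lambda-\Phi(s^{(k)})$ with the norm bound above. Each step at least halves the norm of $\lambda-\Phi(s^{(k)})$. The total length of the steps is at most $4\|\lambda\|\le\eta$. So the iterates stay in the ball $\|s\|_1\le\eta$ and converge to a solution.
\end{proof}

\subsection{Placing the ripples}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Choose a smooth function $\phi$ on $[0,\infty)$ that is constant near $0$, vanishes on $[1,\infty)$, and satisfies $|\phi''|\le1$ and $\phi(0)>(1-\eps)/4$. It is obtained by smoothing the profile with $\phi''=-1$ on $(0,\frac12)$ and $\phi''=1$ on $(\frac12,1)$, whose height is $1/4$. Note that $|\phi|\le1/2$. With $r=|x|$, put
\begin{align*}
F_+&=\phi(r)+\sum_m\frac{i(m)}J\,\beta_\eta(r-z_m-s_m),\\
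F_-&=-\phi(r)+\sum_m\frac{i(m)}J\,\beta_\eta(r-z_m),
\end{align*}
where the $s_m\in[-\eta,\eta]$ are still to be chosen. In each line the summands are nonzero on disjoint sets. The Hessian of a radial function $F$ has eigenvalues $F''(r)$ and $F'(r)/r$. Since $|F_\pm''|\le1$ and $F_\pm'(0)=0$, all assertions hold except possibly the orthogonality.

The spherical mean of a polynomial on $\R^d$ is an even polynomial in $r$. So it suffices to arrange that
\begin{equation}\label{eq:goal}
\sum_{j=1}^J\int_0^LP_j\,(F_+^j-F_-^j)\,dr=0
\end{equation}
for every tuple $P=(P_1,\dots,P_J)$ of polynomials of degree at most $D$, each equal to $r^{d-1}$ times an even polynomial. Given such a tuple, define
$$\tilde P_j(z)=\int P_j(z+v)\beta_\eta(v)^jdv,\qquad Q_i=\sum_{j=1}^J\Big(\frac iJ\Big)^j\tilde P_j,\qquad
\lambda(P)=\sum_{j=1}^J\int_0^1P_j\big((-\phi)^j-\phi^j\big)dr .$$
The $Q_i$ are polynomials of degree at most $D$, and (\ref{eq:goal}) reads
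\begin{equation}\label{eq:goal2}
\sum_{i=1}^J\ \sum_{m:\,i(m)=i}\big(Q_i(z_m+s_m)-Q_i(z_m)\big)=\lambda(P).
\end{equation}

\begin{claim}
We have $|\lambda(P)|\le\frac\eta4\sum_i[Q_i]$.
\end{claim}

\begin{proof}
Let $\kappa\le1/2$ be the exponentially small factor in Lemma~\ref{lem:incomplete}. Since $|P_j|$ is even, that lemma gives
$$\sup_{[0,1]}|P_j|\le\kappa\Big(\sup_{[0,1]}|P_j|+L[P_j]\Big).$$
Hence $|\lambda(P)|\le\sum_j\sup_{[0,1]}|P_j|\le2\kappa L\sum_j[P_j]$.

Next, $\beta_\eta\ge\eta^2/15$ on $[-\eta/2,\eta/2]$. By (\ref{eq:markov}) applied to $P_j'$,
$$[\tilde P_j]\ge\tfrac12[P_j]\int\beta_\eta^j\ge\tfrac12\,\eta\,(\eta^2/15)^J[P_j].$$

Finally, fix $z\in I$. The polynomial $\alpha\mapsto\sum_j\alpha^j\tilde P_j'(z)$ vanishes at $0$ and equals $Q_i'(z)$ at $i/J$. The coefficients of the Lagrange polynomials $\prod_{0\le k\le J,\,k\ne i}(J\alpha-k)/(i-k)$ are at most $(2J)^J$ in absolute value. So $[\tilde P_j]\le(2J)^J\sum_i[Q_i]$.

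Altogether $|\lambda(P)|\le\kappa D^{CJ}\sum_i[Q_i]$. As $D\le d^2$, the factor $\kappa D^{CJ}$ is at most $\eta/4$ if the constant in the definition of $J$ is small and $d$ is large.
\end{proof}

By the claim, $\lambda(P)$ is a well-defined linear functional of $(Q_1,\dots,Q_J)$. The Hahn--Banach theorem extends it, with the same bound, to all $J$-tuples of polynomials of degree at most $D$. Thus $\lambda(P)=\sum_i\lambda_i(Q_i)$, where $|\lambda_i(Q)|\le\frac\eta4[Q]$. Applying Lemma~\ref{lem:move} to each $\lambda_i$ gives (\ref{eq:goal2}).
\end{proof}

\subsection{Bounding the divergence}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Put
$$R^2=\frac{4\Delta}{1-\eps},\qquad f_\pm(x)=R^2F_\pm(x/R),\qquad \rho=RL,\qquad g_j=f_+^j-f_-^j .$$
Since $\sigma\le d^{-C_K}$, we have $\rho\le1$, so the $f_\pm$ are admissible. Also $|f_\pm|\le3\Delta$ and $3\Delta/\sigma\le\sqrt\sigma\le1/2$. The point $(0,f_+(0))$ lies on the normal to $\MM_{f_-}$ at $(0,f_-(0))$, at a distance in $(2\Delta,1)$. By (\ref{eq:federer}), this is its distance to $\MM_{f_-}$. So Lemma~\ref{lem:lecam} applies, and it remains to bound $\chi^2$.

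\begin{claim}\label{cl:fourier}
For $1\le j\le J$ we have $\|g_j*\gamma_d\|_2^2\le K^{Cd}e^{-Kd/4}\|g_j\|_2^2$.
\end{claim}

\begin{proof}
Put $\Omega=(1-3\eps)d/R$. Then $\Omega\rho\le(1-\eps)t$ by (\ref{eq:L}), and
$$\sigma^2\Omega^2\ge(1-7\eps)Kd/4\ge Kd/4-d .$$
Let $0\le\alpha\le(1-\eps)t$. Shifting the contour by $\sqrt\eps$ shows that the $k$th Fourier coefficient of the even function $\theta\mapsto e^{-i\alpha\cos\theta}$ has modulus at most $\exp(\alpha\sinh\sqrt\eps-|k|\sqrt\eps)$. Discard the terms with $|k|>t$. Since $(1-\eps)\sinh\sqrt\eps\le(1-\eps/2)\sqrt\eps$, we obtain a polynomial of degree at most $t$ that approximates $v\mapsto e^{-i\alpha v}$ on $[-1,1]$ to within
$$2\eps^{-1/2}\exp(-\eps^{3/2}t/2)\le e^{-Kd}.$$
The function $g_j$ is supported in $B(0,\rho)$ and is orthogonal to the polynomials of degree at most $t$. Hence $\hat g_j(\xi)=\int g_j(x)e^{-i\langle\xi,x\rangle}dx$ satisfies $|\hat g_j(\xi)|\le e^{-Kd}\|g_j\|_1$ for $|\xi|\le\Omega$. Also $\|g_j\|_1^2\le\omega_d\rho^d\|g_j\|_2^2$. By Plancherel's theorem and (\ref{eq:omega}),
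$$\frac{\|g_j*\gamma_d\|_2^2}{\|g_j\|_2^2}\le e^{-\sigma^2\Omega^2}+\frac{\omega_d^2(\Omega\rho)^d}{(2\pi)^d}\,e^{-2Kd}\le e^{d-Kd/4}+\Big(\frac{et}d\Big)^de^{-2Kd}$$
whenever $g_j\neq0$. The claim follows from (\ref{eq:L}).
\end{proof}

Let $w=\one_{B(0,3)}*\gamma_d$. The Cauchy--Schwarz inequality gives $(g_j*\gamma_d)^2\le w\cdot(g_j^2*\gamma_d)$. By (\ref{eq:tail}), $w\ge1/2$ on $B(0,2)$, and the integral of $g_j^2*\gamma_d$ outside $B(0,2)$ is at most $e^{-Kd}\|g_j\|_2^2$. With Claim~\ref{cl:fourier}, this gives
\begin{equation}\label{eq:weighted}
\int\frac{(g_j*\gamma_d)^2}{w}\le
\begin{cases}K^{Cd}e^{-Kd/4}\|g_j\|_2^2,&j\le J,\\ \|g_j\|_2^2,&j>J.\end{cases}
\end{equation}

Write points of $\R^{d+1}$ as $(y,s)$, and expand $\gamma_1(s-v)=\gamma_1(s)\sum_{j\ge0}a_j(s)(v/\sigma)^j$. Cauchy's estimate on the circle $|v|=\sigma$ gives $|a_j(s)|\le e^{|s|/\sigma+1/2}$. Since $|f_\pm|\le\sigma/2$, we have
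\begin{align*}
(p_+-p_-)(y,s)&=\frac2V\,\gamma_1(s)\sum_{j\ge1}\frac{a_j(s)}{\sigma^j}\,(g_j*\gamma_d)(y),\\
p_-(y,s)&\ge\frac2V\,\gamma_1(s)\,e^{-|s|/\sigma-1/2}\,w(y).
\end{align*}
Now use Minkowski's inequality, (\ref{eq:weighted}), and $\|g_j\|_2\le2(3\Delta)^j(\omega_d\rho^d)^{1/2}$. We obtain
$$\chi^2\le\frac CV\Big(\sum_{j\ge1}\sigma^{-j}\Big\|\frac{g_j*\gamma_d}{\sqrt w}\Big\|_2\Big)^2
\le C\,\frac{\omega_d\rho^d}{V}\,\frac{\Delta^2}{\sigma^2}\big(K^{Cd}e^{-Kd/4}+\sigma^J\big).$$
Here $\rho\le K^C\sqrt\Delta$. Also $\sigma^J\le d^{-C_KJ}\le e^{-Kd}$ if $C_K$ is large. So $\chi^2\le K^{Cd}e^{-Kd/4}/N_0$, as required.
\end{proof}

\section{Locating the manifold at a coarse scale}\label{sec:coarse}

We turn to the upper bounds. In the remaining sections $\sigma^2\ln W\le c$, and hence also $\Delta\le d\sigma^2\le c$.

Twice we shall choose a member of $\G$ subject to distance inequalities that $\MM$ satisfies with room to spare. To make the choice measurable, take the first suitable member of a fixed countable subset of $\G$ that is dense for $\dhaus$. If there is none, take a fixed default member.

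\begin{proposition}\label{prop:coarse}
From $C^d(W\ln W+N_1)$ observations one can find $\MM'\in\G$ such that $\dhaus(\MM,\MM')\le\delta_0$ with probability at least $0.98$.
\end{proposition}

\begin{proof}
Put $r=\delta_0/9$ and
$$q=\lceil W(4/r)^d\rceil,\quad s=\lceil4n\sigma^2/r^2\rceil,\quad m=q(s-1)+1,\quad N=\lceil8Aq(m+\ln q+5)\rceil .$$
Then $N$ obeys the stated bound, and $N/s\le Cq^2$. Let $\NN$ be an $r$-net of $\MM$ with at most $q$ points. By Lemma~\ref{lem:graph}, each ball of radius $r$ centered in $\NN$ has $\mu$-measure at least $1/(Aq)$. By Chernoff's bound, with probability at least $0.99$ each of these balls contains at least $m$ of the $x_i$.

The mean of $s$ given noise vectors has expected norm at most $r/2$. By Gaussian concentration its norm exceeds $r$ with probability at most $e^{-sr^2/(8\sigma^2)}$. There are at most $(eN/s)^s\le(Cq^2)^s$ such means. Since $\sigma^2\ln W\le c$, all of them have norm at most $r$ with probability at least $0.99$. We assume that both events occur.

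Call $w\in\R^n$ \emph{supported} if there are $m$ observations such that the mean of any $s$ of them is within $2r$ of $w$. Every point of $\NN$ is supported. Conversely, among any $m$ observations there are $s$ whose points $x_i$ lie within $r$ of a single point of $\NN$. So every supported point is within $4r$ of $\NN$. The set of supported points is therefore within Hausdorff distance $4r$ of $\MM$. Choose $\MM'\in\G$ within $5r$ of this set.
\end{proof}

\section{Estimating local barycenters}\label{sec:bary}

Suppose that we are given $\MM'\in\G$ with $\dhaus(\MM,\MM')\le\delta_0$, and fresh observations. Fix $z\in\MM'$, and let $E$, $U$ and $x_z$ be as in Lemma~\ref{lem:two}. For the analysis we place the origin at $x_z$ and write $\Pi=\Pi_E$. Then $|z|\le3\delta_0$, and $\Pi y=\Pi(y-z)$ can be computed from the data.

Let $q$ be the density of the image of $\mu|_U$ under $\Pi$. By Lemma~\ref{lem:graph},
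\begin{equation}\label{eq:q}
|x|\le2|\Pi x|\ \text{ on }U,\qquad q\le\frac{2^dA}V\ \text{ on }E,\qquad q\ge\frac1{AV}\ \text{ on }E\cap B(0,1/9).
\end{equation}

\subsection{The kernel}

\begin{lemma}\label{lem:kernel}
Let $R>0$ and let $a\in\{1,\dots,d\}$. There is a radial probability density $k$ on $\R^d$, depending on $R$ by dilation, whose Fourier transform vanishes for $|\xi|\ge d/R$, and such that
$$\int|u|^2k=\frac{2a}{2a-1}\Big(1+\frac{4a}d\Big)R^2\le18R^2,\qquad\int|u|^{2a}k\le(18R^2)^a .$$
\end{lemma}
We prove this in Appendix~\ref{app:proofs}.

Let the parameters $\vt$ and $R$ satisfy
\begin{equation}\label{eq:cond}
0<\vt\le\tfrac12,\qquad\vt\Delta\le R^2\le5\Delta,\qquad\sigma^2\big(\ln W+Kd+d\ln(1/\Delta)\big)\le c\vt^2 .
\end{equation}
Identify $E$ with $\R^d$, and put
$$\Omega=\frac dR,\qquad\Theta(u)=e^{-\vt|u|^2/(2\sigma^2)},\qquad g=k\Theta,$$
$$m=\int_Ug(\Pi x)\,d\mu(x),\qquad b=\frac1m\int_Ux\,g(\Pi x)\,d\mu(x).$$
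At least half of the mass of $k$ lies in $|u|\le6R$, and there $\Theta\ge e^{-45d}$. So (\ref{eq:q}) gives
\begin{equation}\label{eq:mass}
\int g\ge C^{-d},\qquad m\ge C^{-d}/V,\qquad|b|\le C^d\sigma,
\end{equation}
with constants independent of $\vt$.

\subsection{The estimate}

\begin{proposition}\label{prop:bary}
Assume (\ref{eq:cond}), and let $0<\eta<1/2$. From
$$(2K/\vt)^{Cd}\exp\Big(\frac{\sigma^2\Omega^2}{1-\vt}\Big)\,nN_0\ln(1/\eta)$$
observations one can find $\hat b$ such that $|\hat b-b|\le\vt^2\Delta$ with probability at least $1-\eta$.
\end{proposition}

\begin{proof}
In this proof $\Lambda$ denotes any quantity of the form $(2K/\vt)^{Cd}$. Note that $\sigma^2\Omega^2\le Kd/\vt$. Completing the square shows that the function
$$h_\xi(u)=(1-\vt)^{-d/2}\exp\Big(\frac{i\langle\xi,u\rangle+\sigma^2|\xi|^2/2-\vt|u|^2/(2\sigma^2)}{1-\vt}\Big)$$
satisfies $(h_\xi*\gamma_d)(u)=e^{i\langle\xi,u\rangle}\Theta(u)$. So $h=(2\pi)^{-d}\int\hat k(\xi)h_\xi\,d\xi$ is a real function with $h*\gamma_d=g$. Since $|\hat k|\le1$, (\ref{eq:omega}) gives
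\begin{equation}\label{eq:h}
|h|\le H\Theta,\qquad\sigma^2|\nabla h|\le2H\Theta\cdot(\sigma^2\Omega+|u|),\qquad H=\frac{C^d}{\omega_dR^d}\exp\Big(\frac{\sigma^2\Omega^2}{2(1-\vt)}\Big).
\end{equation}
For an observation $y=x+\zeta$, put
$$Y_0=h(\Pi y),\qquad Y_1=h(\Pi y)\,y-\sigma^2\nabla h(\Pi y).$$
Then $\E[Y_0|x]=g(\Pi x)$, and Gaussian integration by parts gives $\E[Y_1|x]=g(\Pi x)\,x$. Writing $\one_U$ for $\one_U(x)$, we have
\begin{equation}\label{eq:unbiased}
\E[\one_UY_0]=m,\qquad\E[\one_U(Y_1-bY_0)]=0 .
\end{equation}

The indicator $\one_U$ is not observed. To replace it, fix a $\delta_0$-net $\NN$ of $\MM'$ with at most $C^dW$ points. Let $\kappa(y)$ be a point of $\NN$ nearest to $y$, and let $S$ be the indicator of the event $|\kappa(y)-z|\le1/8$.

\begin{claim}\label{cl:moments}
Let $Y$ be either $Y_0$, or $\langle Y_1,v\rangle/\sigma$ for a unit vector $v\in\R^n$. Put $G=W\Delta^{-d/2}\exp(\sigma^2\Omega^2/(1-\vt))$. Then
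$$\E[\one_UY^2]\le\Lambda Gm^2,\qquad\E[(S-\one_U)^2Y^2]\le e^{-c\vt/\sigma^2}m^2 .$$
\end{claim}

\begin{proof}
By (\ref{eq:h}) we have $|Y|\le3H\,\Theta(\Pi y)\,T$, where
$$T=1+\sigma\Omega+(|x|+|\Pi\zeta|+|\langle\zeta,v\rangle|)/\sigma .$$
On $U$ we have $|x|\le2|\Pi y|+2|\Pi\zeta|$. Condition on $\zeta$, integrate over $\Pi x$ using the upper bound for $q$, and then average over $\zeta$. This gives $\E[\one_U\Theta(\Pi y)^2T^2]\le\Lambda\sigma^d/V$. By (\ref{eq:omega}) and (\ref{eq:cond}), $\sigma^d\le\Lambda\omega_dR^d$. The first assertion now follows from (\ref{eq:mass}).

For the second, fix $x$ and choose $w_0\in\NN$ within $2\delta_0$ of it. If $\kappa(y)=w$ and $|w-x|>r\ge8\delta_0$, then
$$2\langle\zeta,w-w_0\rangle\ge|w-x|^2-|w_0-x|^2\ge\tfrac34r|w-w_0| .$$
A union bound over $w$ gives
\begin{equation}\label{eq:kappa}
\p[\,|\kappa(y)-x|>r\,]\le C^dWe^{-r^2/(16\sigma^2)}\le e^{-r^2/(32\sigma^2)}\qquad(r\ge8\delta_0).
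\end{equation}
Suppose that $S\ne\one_U$ and $|\kappa(y)-x|\le8\delta_0$. Points of $\MM\setminus U$ are at distance at least $1/4-\delta_0$ from $z$. So we must have $x\in U$ and $S=0$. It follows that $|x|\ge1/10$ and $|\Pi x|\ge1/20$, and hence that $|\Pi\zeta|\ge1/40$ or $|\Pi y|\ge1/40$. By (\ref{eq:kappa}) and (\ref{eq:tail}),
$$\E\big[|S-\one_U|\,\Theta(\Pi y)^4\big]\le e^{-c\vt/\sigma^2}.$$
Whenever $S\ne\one_U$ we have $|x|\le1+|\kappa(y)-x|$. So (\ref{eq:kappa}) also gives $\E[|S-\one_U|\,T^4]\le\Lambda\sigma^{-4}$. By the Cauchy--Schwarz inequality,
$$\E[(S-\one_U)^2Y^2]\le\big(\Lambda\sigma^{-2}W^2\Delta^{-d}e^{2Kd/\vt}\big)\,e^{-c\vt/\sigma^2}m^2 .$$
Since $\sigma^{-2}\le d/\Delta$, the logarithm of the bracket is at most $C(\ln W+Kd+d\ln(1/\Delta))/\vt$. It is absorbed by the exponential if the constant in (\ref{eq:cond}) is small enough.
\end{proof}

Let $Z=S\cdot(Y_1-bY_0)$. By Claim~\ref{cl:moments}, (\ref{eq:unbiased}), (\ref{eq:mass}) and (\ref{eq:cond}),
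$$|\E[SY_0]-m|\le m/4,\qquad|\E Z|=\sup_{|v|=1}\langle\E Z,v\rangle\le C^de^{-c\vt/\sigma^2}m\le\vt^2\Delta m/12 .$$
Also $\E[(SY_0)^2]\le\Lambda Gm^2$, and summing over an orthonormal basis gives $\E|Z|^2\le\Lambda Gn\sigma^2m^2$.

Take a batch of $\Lambda Gn\sigma^2/\Delta^2$ observations, with a large enough constant in $\Lambda$, and denote averages over it by a bar. Note that $n\sigma^2/\Delta^2\ge1$. By Chebyshev's inequality, with probability at least $0.9$ we have $\overline{SY_0}\ge m/2$ and $|\overline Z|\le\vt^2\Delta m/6$. In this case the point $\overline{SY_1}/\overline{SY_0}$ is within $\vt^2\Delta/3$ of $b$. This point does not depend on the choice of origin, so it can be computed from the data.

We amplify the probability as in \cite{FILN}. With $C\ln(1/\eta)$ independent batches, more than half succeed with probability at least $1-\eta$. Let $\hat b$ be an estimate that lies within $2\vt^2\Delta/3$ of more than half of the estimates. It is then that close to a successful one.
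\end{proof}

\section{The output}\label{sec:output}

\subsection{A manifold of full reach}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:all}]
Obtain $\MM'$ from Proposition~\ref{prop:coarse}. Its cost is within the stated bound, because $W\ln W\le\ell N_0$. Let $\vt$ be a small constant, to be fixed below, and take $R^2=\vt\Delta$ and $a=d$. We have
$$d\sigma^2\ln(1/\Delta)\le Kd\sigma^2+d\sigma^2\ln(1/(d\sigma^2)).$$
So (\ref{eq:cond}) and $R\le\delta_0$ hold if the constants in the hypotheses of the theorem are small enough.

Let $z$ run over an $R$-net of $\MM'$ with at most $W(4/R)^d$ points. Apply Proposition~\ref{prop:bary} to each $z$, with the same observations and with $\eta^{-1}=100\,W(4/R)^d$. This takes at most $e^{CKd}\ell N_0$ observations. With probability at least $0.99$, each estimate $\hat b_z$ is within $R^2$ of its barycenter $b_z$.

Fix $z$, place the origin at $x_z$, and let $\nu=m^{-1}g(\Pi x)\,\mu|_U$. By (\ref{eq:q}), (\ref{eq:mass}) and Lemma~\ref{lem:kernel},
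$$\int|x|^2d\nu\le\Big(\int|x|^{2d}d\nu\Big)^{1/d}\le\Big(C^d\int|u|^{2d}k\Big)^{1/d}\le CR^2 .$$
The moment of order $2d$ is used here to absorb the factors $C^d$. Hence $|b_z-x_z|\le CR$, and $\dist(b_z,\MM)\le CR^2$ by Lemma~\ref{lem:second}(a). By Lemma~\ref{lem:two}, the $x_z$ form a $4R$-net of $\MM$.

So, with $r=CR$, every $\hat b_z$ is within $r^2/2$ of $\MM$, and every point of $\MM$ is within $r/2$ of some $\hat b_z$. Choose $\MM_o\in\G$ that satisfies the same two conditions with $r^2$ and $r$. Lemma~\ref{lem:second}(b) gives $\dhaus(\MM_o,\MM)\le12r^2=C\vt\Delta$. This constant does not depend on $\vt$, so we can fix $\vt$ to make the right side at most $\Delta$. The procedure succeeds with probability at least $0.97$.
\end{proof}

\subsection{Attaining the constant $1/4$}

A barycenter at scale $R$ can have bias $R^2/2$. Extrapolating from two nearby scales reduces this to $R^2/4$, which matches the bump of Section~\ref{sec:hide}.

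\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
We may assume that $\sigma\le d^{-4}$ and $d\ge K$. The symbol $o(\cdot)$ refers to $d\to\infty$ with $K$ fixed, uniformly in everything else.

First run the preceding procedure at accuracy $d\sigma^2=K\Delta$. It uses at most $C^d(\ell N_0+N_1)$ observations, and with probability at least $0.97$ it gives $\MM'\in\G$ with $\dhaus(\MM,\MM')\le K\Delta$. Put
$$\vt=\frac1{100K},\qquad\lambda=1+\vt,\qquad R^2=4(1-10\vt)\Delta,\qquad a=\lceil\sqrt d\,\rceil .$$
For $z\in\MM'$, let $b$ and $b'$ be the barycenters for the parameters $(R,\vt)$ and $(\lambda R,\vt/\lambda^2)$. The second weight is proportional to $g(\cdot/\lambda)$. Both pairs satisfy (\ref{eq:cond}) if $C_K$ is large. For both, the exponent in Proposition~\ref{prop:bary} is at most
$$\frac{Kd}{4(1-11\vt)}\le\frac{Kd}4+d .$$
Let $z$ run over a $\vt\Delta$-net of $\MM'$ given by Lemma~\ref{lem:graph}. With $K^{Cd}e^{Kd/4}\ell N_0$ observations we estimate all the points $b,b'$ to within $\vt^2\Delta$, with probability at least $0.99$. The output is the set of points
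$$\hat x_z=z+\Pi_E^\perp\Big(\frac{\lambda^2\hat b-\hat b'}{\lambda^2-1}-z\Big).$$
The $x_z$ form a $4\vt\Delta$-net of $\MM$. So it suffices to show that $|\hat x_z-x_z|\le(1-4\vt)\Delta$.

Place the origin at $x_z$. Write $U=\{u+F(u):u\in\Pi U\}$, where $F$ takes values in $E^\perp$, $F(0)=0$ and $|F|\le1$. Let $|u|\le2\sqrt\sigma$. By Lemma~\ref{lem:two} and (\ref{eq:tangent}),
$$\|\Pi_{u+F(u)}-\Pi_E\|\le C(\sqrt{K\Delta}+|u|)\le C\sqrt\sigma,$$
and the same bounds hold for $\|DF(u)\|$. For $v\in E$, inequality (\ref{eq:federer}) shows that the component of $D^2F(u)[v,v]$ normal to $\MM$ has length at most $|v+DF(u)v|^2$. Also $q(u)=p_\mu(u+F(u))\sqrt{\det(I+DF^TDF)}$. Therefore, for $|u|\le2\sqrt\sigma$,
\begin{equation}\label{eq:local}
\begin{gathered}
|F(u)|\le C(\sqrt{K\Delta}\,|u|+|u|^2),\qquad|D^2F(u)[v,v]|\le(1+o(1))|v|^2,\\
q(u)/q(0)=1+O(d\sqrt\sigma)=1+o(1).
\end{gathered}
\end{equation}

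Let $X$ have density proportional to $g$. Since $\Theta$ decreases with $|u|$, Lemma~\ref{lem:kernel} gives $\E|X|^2\le\int|u|^2k=(1+o(1))R^2$. Extending $F$ by zero, we have
$$\Pi_E^\perp b=\frac{\E[F(X)q(X)]}{\E[q(X)]},\qquad\Pi_E^\perp b'=\frac{\E[F(\lambda X)q(\lambda X)]}{\E[q(\lambda X)]}.$$
By (\ref{eq:mass}), $\p[|X|>\sqrt\sigma]\le C^de^{-\vt/(2\sigma)}$. This is $o(\Delta)$ even after multiplication by $\sup q/q(0)\le C^d$, because $\Delta\ge\sigma^2$ and $\sigma\le d^{-4}$. Put
$$X'=X\one_{|X|\le\sqrt\sigma},\qquad\psi(s)=\E F(sX')\quad(0\le s\le\lambda).$$
By (\ref{eq:local}) we have $\E|F(sX')|\le C_K\Delta$, and hence
$$\Pi_E^\perp b=\psi(1)+o(\Delta),\qquad\Pi_E^\perp b'=\psi(\lambda)+o(\Delta).$$
Now $\psi(0)=0$, and $\psi'(0)=0$ because $X'$ is symmetric. Also $|\psi''|\le(1+o(1))R^2$. Taylor's formula gives
$$\lambda^2\psi(1)-\psi(\lambda)=\int_0^\lambda\big(\lambda^2(1-s)_+-(\lambda-s)\big)\psi''(s)\,ds .$$
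The bracket has integral zero. Its positive part is a triangle of height $\lambda(\lambda-1)$ and base $\lambda/(\lambda+1)$. So its $L^1$ norm is $\lambda^2(\lambda-1)/(\lambda+1)$. Adding the estimation errors, we get
$$|\hat x_z-x_z|\le\frac{\lambda^2}{(\lambda+1)^2}R^2+\frac{\lambda^2+1}{\lambda^2-1}\vt^2\Delta+o(\Delta)
\le\big((1+2\vt)(1-10\vt)+2\vt+o(1)\big)\Delta .$$
This is at most $(1-4\vt)\Delta$ for $d\ge C_K$.
\end{proof}

\section{Concluding remarks}

Under the hypotheses of Theorem~\ref{thm:sharp}, the leading exponential cost of accuracy $\Delta$, beyond the baseline $N_0$, is
$$\exp\Big(\frac{d^2\sigma^2}{4\tau\Delta}\Big).$$
Several questions remain open. Proposition~\ref{prop:hide} hides only $c_Kd/\ln d$ powers of the height, which is why the lower bound needs $\sigma\le d^{-C_K}\tau$. We do not know whether the constant $1/4$ persists in the whole range of Theorem~\ref{thm:all}. We also do not know whether it can be attained by an output of reach $\tau$. Finally, we have not tried to optimize $\ell$ and $N_1$.

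\begin{thebibliography}{99}

\bibitem{BLW} J.-D. Boissonnat, A. Lieutier, M. Wintraecken, \emph{The reach, metric distortion, geodesic convexity and the variation of tangent spaces}, J. Appl. Comput. Topol. {\bf 3} (2019), 29--58.

\bibitem{BRV} A. Bondarenko, D. Radchenko, M. Viazovska, \emph{Optimal asymptotic bounds for spherical designs}, Ann. of Math. {\bf 178} (2013), 443--452.

\bibitem{FT} J. Fan, Y. K. Truong, \emph{Nonparametric regression with errors in variables}, Ann. Statist. {\bf 21} (1993), 1900--1925.

\bibitem{Federer} H. Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc. {\bf 93} (1959), 418--491.

\bibitem{FILN} C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan, \emph{Fitting a manifold of large reach to noisy data}, arXiv:1910.05084.

\bibitem{FILN2} C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan, \emph{Fitting a manifold to data in the presence of large noise}, arXiv:2312.10598.

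\bibitem{GPVW} C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, \emph{Manifold estimation and singular deconvolution under Hausdorff loss}, Ann. Statist. {\bf 40} (2012), 941--963.

\bibitem{HP} M. Hardt, E. Price, \emph{Tight bounds for learning a mixture of two Gaussians}, Proc. STOC 2015.

\bibitem{LY} R. Li, Z. Yao, \emph{Curvature-driven manifold fitting under unbounded isotropic noise}, arXiv:2601.10133.

\bibitem{Lorentz} G. G. Lorentz, \emph{Approximation by incomplete polynomials (problems and results)}, in Pad\'e and Rational Approximation, Academic Press, 1977, 289--302.

\bibitem{QY} W. Qiao, Z. Yao, \emph{Manifold fitting by log-density ridges under Gaussian noise}, arXiv:2612.35270.

\bibitem{RV} O. Regev, A. Vijayaraghavan, \emph{On learning mixtures of well-separated Gaussians}, Proc. FOCS 2017; arXiv:1710.11592.

\bibitem{SCV} J. Steinhardt, M. Charikar, G. Valiant, \emph{Resilience: a criterion for learning in the presence of arbitrary outliers}, Proc. ITCS 2018.

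\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem{YSLY} Z. Yao, J. Su, B. Li, S.-T. Yau, \emph{Manifold fitting}, arXiv:2304.07680.

\bibitem{Yudin} V. A. Yudin, \emph{The multidimensional Jackson theorem}, Math. Notes {\bf 20} (1976), 801--804.

\end{thebibliography}

\appendix

\section{Basic lemmas on reach}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
For $x,x'\in U$, (\ref{eq:federer}) and (\ref{eq:tangent}) give
$$|\Pi_E^\perp(x-x')|\le\big(\tfrac12|x-x'|+\|\Pi_E-\Pi_x\|\big)|x-x'|\le\tfrac58|x-x'| .$$
This implies the first assertion. So $\Pi_E|_U$ is an injective local diffeomorphism, and its image is open.

Let $B$ be the open ball of radius $1/8$ about $\Pi_Ex_0$ in $E$. If $x_i\in U$ and $\Pi_Ex_i\to u\in B$, then the $x_i$ converge to a point of $\MM$ at distance at most $2|u-\Pi_Ex_0|<1/4$ from $x_0$. Hence $B\cap\Pi_EU$ is closed in $B$ as well as open, and so it equals $B$.

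Taking $E=T_{x_0}\MM$, we see that the projection of $\MM\cap B(x_0,r)$ contains a ball of radius $r/2$. This gives the volume bound. A maximal $r$-separated subset of $\MM$ is an $r$-net, and the open balls of radius $r/2$ about its points are disjoint. This gives the bound on its size.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $v\in T_{x_0}\MM$ be a unit vector. By Lemma~\ref{lem:graph} there is $x\in\MM$ with $\Pi_{x_0}(x-x_0)=\sqrt\delta\,v$ and $|x-x_0|\le2\sqrt\delta$. By (\ref{eq:federer}), $|x-x_0-\sqrt\delta\,v|\le2\delta$. Choose $x'\in\MM'$ within $\delta$ of $x$. Then $|x'-z|\le4\sqrt\delta$, so $|\Pi_E^\perp(x'-z)|\le8\delta$. It follows that $\sqrt\delta\,|\Pi_E^\perp v|\le12\delta$. The two subspaces have the same dimension, so $\|\Pi_E-\Pi_{x_0}\|\le12\sqrt\delta\le1/8$. The existence and uniqueness of $x_z$, and the bound on $|x_z-x_0|$, now follow from Lemma~\ref{lem:graph}.

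For the last assertion, let $x\in\MM$ be arbitrary. Let $z_0$ be its nearest point on $\MM'$, and let $z$ be a net point within $r$ of $z_0$. Then $x$ lies in the set $U$ associated with $z$. Since $x-z_0$ is normal to $\MM'$ at $z_0$, (\ref{eq:tangent}) gives $|\Pi_E(x-z)|\le r\delta+r\le2r$. Hence $|x-x_z|\le4r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
(a) Let $b$ be the barycenter, let $x_2$ be a point of $\MM$ nearest to it, and put $\delta=|b-x_2|\le|b-x_1|\le1$. The vector $b-x_2$ is normal at $x_2$. By (\ref{eq:federer}),
$$\delta\le\frac12\int|x-x_2|^2d\nu=\frac12\int|x-b|^2d\nu+\frac{\delta^2}2\le\frac{s+\delta}2 .$$

(b) Put $\delta=\dhaus(\MM,\MM')\le2r$, and suppose that $\delta>0$. By symmetry we may assume that $\delta=|x-x'|$, where $x\in\MM$ maximizes $\dist(\cdot,\MM')$ on $\MM$ and $x'$ is its nearest point on $\MM'$. Since $\delta<1$, this nearest point is unique. So $\dist(\cdot,\MM')$ is differentiable at $x$, with gradient $v=(x-x')/\delta$. Thus $v$ is normal both to $\MM$ at $x$ and to $\MM'$ at $x'$.

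Take a point of $Y$ within $r$ of $x$, and points $w\in\MM$, $w'\in\MM'$ within $r^2$ of it. Then $|x-w|\le2r$ and $|x'-w'|\le4r$. By (\ref{eq:federer}),
$$\delta=\langle x-w,v\rangle+\langle w-w',v\rangle+\langle w'-x',v\rangle\le2r^2+2r^2+8r^2=12r^2 .$$
\end{proof}

\section{Proofs of Lemmas \ref{lem:incomplete} and \ref{lem:kernel}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:incomplete}]
Normalize so that $|P|\le1$ on $[-L,L]$. Put $m=d-1$ and $T(w)=P(L\sin(mw/D))$. This is a trigonometric polynomial of degree at most $D$ in $mw/D$, bounded by $1$ on the real line. Hence $|T(w)|\le e^{m|\operatorname{Im}w|}$ for complex $w$. Moreover $T$ vanishes to order at least $m$ at $0$.

On the plane slit along $(-\infty,-1]$ and $[1,\infty)$, use the principal square root to define
$$G(w)=\operatorname{Re}\sqrt{1-w^2}+\ln|w|-\ln\big|1+\sqrt{1-w^2}\big| .$$
The function $G-\ln|w|$ is harmonic, and $G$ tends to $0$ on the slits. We have
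$$2\big(\operatorname{Re}\sqrt{1-w^2}\big)^2=|1-w^2|+\operatorname{Re}(1-w^2)\ge2(\operatorname{Im}w)^2,$$
so $G\ge|\operatorname{Im}w|-C$ for $|w|\ge1$. Thus $\ln|T|-mG$ is subharmonic and bounded above on the slit plane, and its upper limit on the slits is at most $0$. By the Phragm\'en--Lindel\"of principle, $|T|\le e^{mG}$.

On $(0,1)$ we have $G'(w)=\sqrt{1-w^2}/w>0$, and $G(1)=0$. If $0\le r\le1$, then $P(r)=T(w)$ with
$$w=\frac Dm\arcsin\frac rL\le\frac{1+\eps/2}{1+\eps}=:w_0<1,$$
where we used $L\ge\eps^{-3}$. So $|P(r)|\le e^{mG(w_0)}$, and $G(w_0)$ is a negative number depending only on $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Put $\nu=d/2+a$. The inverse Fourier transform of $(1-|\xi|^2)_+^a$ is a constant multiple of $|u|^{-\nu}J_\nu(|u|)$, where $J_\nu$ is the Bessel function. Let $k_0$ be its square, normalized to have integral $1$. The Fourier transform of $k_0$ vanishes for $|\xi|\ge2$. The Weber--Schafheitlin formula \cite[\S13.41]{Watson} states that
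$$\int_0^\infty\frac{J_\nu(r)^2}{r^{s}}\,dr=\frac{\Gamma(s)\,\Gamma(\nu+\frac{1-s}2)}{2^s\,\Gamma(\frac{1+s}2)^2\,\Gamma(\nu+\frac{1+s}2)}\qquad(0<s<2\nu+1).$$
The moment $m_j=\int|u|^{2j}k_0$ corresponds to $s=2(a-j)+1$. So for $0\le j<a$,
$$\frac{m_{j+1}}{m_j}=\frac{2(a-j)}{2(a-j)-1}\big(\nu^2-(a-j)^2\big)\le2\nu^2\le\frac92d^2 .$$
In particular $m_1=\frac{2a}{2a-1}\cdot\frac d2\big(\frac d2+2a\big)$ and $m_a\le(9d^2/2)^a$. Let $k$ be the density of $(2R/d)X$, where $X$ has density $k_0$. It has all the stated properties.
\end{proof}

\end{document}
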